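# A Short Proof of the Learning Theorems for Partial Information Sharing over Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work revisits social learning under partial information, where networked agents exchange their beliefs about a single hypothesis. Bordignon, Matta and Sayed established in four theorems when such agents learn and when they are deceived. Their hardest result, truth learning by self-aware agents, rests on a submartingale and a chain of convergence arguments. We give one short proof of all four theorems. Up to a bounded error, the log-belief ratios of each agent split into a discounted sum of its own log-likelihood ratios and a scalar that obeys a linear recursion. This gives the exact exponential rate of the beliefs, and each theorem reduces to checking the sign of that rate. The argument also removes a convex-hull assumption from the truth-learning theorem and, except at the threshold itself, settles the region that the original analysis left undetermined.

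## I. Introduction

In non-Bayesian social learning, agents linked by a graph try to identify a state of nature by alternating a local Bayesian update with an average of their neighbors' beliefs; see [3] for a general account. When full beliefs are exchanged and the average is geometric, the analysis is short. The log-belief ratios obey a linear recursion, and the law of large numbers gives their growth rate [4]–[6].

Bordignon, Matta and Sayed [1], [2] considered agents that reveal their belief about only one *transmitted hypothesis*. They proposed two strategies, which differ in whether an agent is *self-aware*, that is, whether it uses its own full belief in the average. Theorems 1 and 2 of [1] show that both strategies learn when the transmitted hypothesis is true. Theorems 3 and 4 give conditions for learning and mislearning when it is false.

Self-awareness makes the recursion nonlinear, and it accounts for most of the nine lemmas in [1]. The proof of Theorem 2 there builds a submartingale and uses Pinsker's inequality to show that one agent rejects some hypotheses in probability. It then extends the rejection to the other hypotheses by weak convergence, propagates it across the graph by a tightness argument, and finally recovers almost sure convergence. Theorem 4 requires two further recursive inequalities. Later works [7], [8] study different rules for completing the missing beliefs, and we know of no other proof for the self-aware strategy of [1].

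In this work, we write down an explicit solution of the nonlinear recursion and observe that every other solution stays within a bounded distance of it. This gives one rate formula for both strategies and for every transmitted hypothesis (Proposition 1). Each of the four theorems, numbered here as in [1], then takes a few lines. Beyond elementary inequalities, we use only the Perron–Frobenius theorem and the law of large numbers in its ergodic form.

Several ingredients are known. The autoregression relating two non-transmitted beliefs, and the associated discounted series, appear in [1, Sec. III-B, Lemmas 5 and 9]. Our treatment of the linear recursion follows [4]–[6]; see also [1, Lemma 8]. Building a stationary solution from the infinite past is a classical device [9], as is the nonexpansiveness of monotone maps that commute with constants [10]. Ergodic methods were applied to arithmetic belief averaging in [11]. What we add is the observation that subtracting the discounted series makes the *whole* network recursion linear.

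*Notation:* Random quantities are in bold, and $\|\cdot\|$ is the maximum norm. Inequalities between vectors hold entrywise. A scalar added to a vector is added to each entry. We set $0^0=1$.

## II. Background

### A. Inference Problem

There are $K\ge2$ agents and a set $\Theta$ of $H\ge2$ hypotheses, of which $\theta_0$ is true. At time $i=1,2,\dots$, agent $k$ observes a signal $\boldsymbol\xi_{k,i}$ with density or mass function $L_k(\cdot|\theta_0)$. The profiles $\boldsymbol\xi_i=(\boldsymbol\xi_{1,i},\dots,\boldsymbol\xi_{K,i})$ are i.i.d. over time, with arbitrary dependence across agents. The relevant Kullback–Leibler (KL) divergences are

$$
d_k(\theta)\triangleq\mathbb E\log\frac{L_k(\boldsymbol\xi_{k,i}|\theta_0)}{L_k(\boldsymbol\xi_{k,i}|\theta)}\ge0. \tag{1}
$$

**Assumption 1 (Finite KL Divergences).** The KL divergence between any two likelihoods of the same agent is finite. $\square$

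In particular, all likelihoods are almost surely positive at the observed signals, and all log-likelihood ratios are integrable.

### B. Network Model

Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, with $\sum_\ell a_{\ell k}=1$. The graph is strongly connected and has a self-loop, so $A=[a_{\ell k}]$ is primitive. By the Perron–Frobenius theorem [12, Ch. 8], there is a probability vector $v$ with positive entries such that $Av=v$ and $[A^n]_{\ell k}\to v_\ell$ geometrically fast. Hence

$$
C\triangleq\max_k\sum_{n=0}^\infty\sum_{\ell=1}^K\big|[A^n]_{\ell k}-v_\ell\big|<\infty. \tag{2}
$$

We write $d_{\sf ave}(\theta)\triangleq\sum_kv_kd_k(\theta)$.

Since $K\ge2$, strong connectivity gives $a_{kk}<1$. This is also implicit in [1], whose Lemma 9 requires it. A lone self-aware agent would simply apply Bayes' rule, and could not reject a hypothesis with the same likelihood as $\theta_0$.

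### C. Beliefs

The belief of agent $k$ at time $i$ is a probability vector $\boldsymbol\mu_{k,i}$ on $\Theta$.

**Assumption 2 (Positive Initial Beliefs).** The deterministic initial beliefs satisfy $\mu_{k,0}(\theta)>0$ for all $k$ and $\theta$. $\square$

## III. Partial Information Sharing

### A. Social Learning under Partial Information

Fix the transmitted hypothesis $\theta_{\sf TX}$. Throughout, $\tau$ ranges over the other $H-1$ hypotheses. Both strategies of [1] have the form

$$
\boldsymbol\psi_{k,i}(\theta)\propto L_k(\boldsymbol\xi_{k,i}|\theta)\,\boldsymbol\mu_{k,i-1}(\theta), \tag{3}
$$

$$
\widehat{\boldsymbol\psi}_{k,i}(\theta_{\sf TX})=\boldsymbol\psi_{k,i}(\theta_{\sf TX}),\qquad
\widehat{\boldsymbol\psi}_{k,i}(\tau)=\frac{1-\boldsymbol\psi_{k,i}(\theta_{\sf TX})}{H-1}, \tag{4}
$$

$$
\boldsymbol\mu_{k,i}(\theta)\propto\boldsymbol\psi_{k,i}(\theta)^{s_k}\prod_{\ell=1}^K\widehat{\boldsymbol\psi}_{\ell,i}(\theta)^{b_{\ell k}}, \tag{5}
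$$

where $b_{kk}\triangleq a_{kk}-s_k$ and $b_{\ell k}\triangleq a_{\ell k}$ for $\ell\ne k$.

- In the approach *without self-awareness*, $s_k=0$.
- In the approach *with self-awareness*, $s_k=a_{kk}$. As in [1], every $a_{kk}$ is then assumed positive.

In both cases, all beliefs remain almost surely positive. Moreover, $0\le s_k<1$, $b_{\ell k}\ge0$, and

$$
s_k+\sum_{\ell=1}^Kb_{\ell k}=1,\qquad \sum_{k=1}^Kb_{\ell k}v_k=(1-s_\ell)v_\ell. \tag{6}
$$

Following [1], we attach to a fictitious hypothesis $\bar\theta_{\sf TX}$ the likelihood $L_k(\xi|\bar\theta_{\sf TX})\triangleq\frac1{H-1}\sum_\tau L_k(\xi|\tau)$. The quantities $d_k(\bar\theta_{\sf TX})$ and $d_{\sf ave}(\bar\theta_{\sf TX})$ are defined accordingly.

### B. Non-Transmitted Components

Define vectors in $\mathbb R^{H-1}$ by

$$
\boldsymbol x_{k,i}(\tau)\triangleq\log\frac{\boldsymbol\mu_{k,i}(\tau)}{\boldsymbol\mu_{k,i}(\theta_{\sf TX})},\qquad
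\boldsymbol\lambda_{k,i}(\tau)\triangleq\log\frac{L_k(\boldsymbol\xi_{k,i}|\tau)}{L_k(\boldsymbol\xi_{k,i}|\theta_{\sf TX})},
$$

and let

$$
f(x)\triangleq\log\Big(\frac1{H-1}\sum_\tau e^{x(\tau)}\Big).
$$

The function $f$ is increasing in each entry, $f(0)=0$, and $f(x+c)=f(x)+c$ for every scalar $c$. It follows that

$$
|f(x)-f(y)|\le\|x-y\|. \tag{7}
$$

From (1), we also have

$$
\mathbb E\boldsymbol\lambda_{k,i}(\tau)=d_k(\theta_{\sf TX})-d_k(\tau),\qquad
\mathbb Ef(\boldsymbol\lambda_{k,i})=d_k(\theta_{\sf TX})-d_k(\bar\theta_{\sf TX}). \tag{8}
$$

By (3), the log-ratios of $\boldsymbol\psi_{k,i}$ relative to $\theta_{\sf TX}$ form the vector $\boldsymbol x_{k,i-1}+\boldsymbol\lambda_{k,i}$. By (4), those of $\widehat{\boldsymbol\psi}_{k,i}$ all equal $f(\boldsymbol x_{k,i-1}+\boldsymbol\lambda_{k,i})$. Thus (5) becomes

$$
\boldsymbol x_{k,i}=s_k(\boldsymbol x_{k,i-1}+\boldsymbol\lambda_{k,i})+\sum_{\ell=1}^Kb_{\ell k}\,f(\boldsymbol x_{\ell,i-1}+\boldsymbol\lambda_{\ell,i}). \tag{9}
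$$

The sum in (9) is a scalar, so the network can only shift all entries of $\boldsymbol x_{k,i}$ by a common amount. Such shifts pass through $f$ unchanged, which is why (9) can be solved.

## IV. Performance Analysis

Extend the i.i.d. sequence $\boldsymbol\xi_i$ to all integers $i$. The signals with $i\le0$ are auxiliary and are never seen by the agents. Define the discounted sums

$$
\boldsymbol z_{k,i}\triangleq\sum_{j=0}^\infty s_k^j\,\boldsymbol\lambda_{k,i-j}=s_k\boldsymbol z_{k,i-1}+\boldsymbol\lambda_{k,i}. \tag{10}
$$

Because $\sum_js_k^j\,\mathbb E\|\boldsymbol\lambda_{k,0}\|<\infty$, the series converges almost surely and in mean. By (7), $f(\boldsymbol z_{k,i})$ is integrable too.

**Proposition 1 (Exact Rate).** *Under Assumptions 1 and 2, for either approach, any $\theta_{\sf TX}$, every agent $k$ and every $\tau\ne\theta_{\sf TX}$,*

$$
\frac1i\log\frac{\boldsymbol\mu_{k,i}(\tau)}{\boldsymbol\mu_{k,i}(\theta_{\sf TX})}
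\xrightarrow{\text{a.s.}}\gamma\triangleq\sum_{\ell=1}^Kv_\ell(1-s_\ell)\,\mathbb Ef(\boldsymbol z_{\ell,0}). \tag{11}
$$

*Consequently, $\boldsymbol\mu_{k,i}(\theta_{\sf TX})$ tends almost surely to $1$ if $\gamma<0$, and to $0$ if $\gamma>0$.*

*Proof:* See Appendix A. ∎

### A. Truth Learning when $\theta_{\sf TX}=\theta_0$

**Theorem 1 (Truth Sharing without Self-Awareness).** *Let Assumptions 1 and 2 hold and let $\theta_{\sf TX}=\theta_0$. If $d_{k^\star}(\bar\theta_{\sf TX})>0$ for some agent $k^\star$, then $\boldsymbol\mu_{k,i}(\theta_0)\xrightarrow{\text{a.s.}}1$ for every $k$.*

*Proof:* See Appendix B. ∎

**Theorem 2 (Truth Sharing with Self-Awareness).** *Let Assumptions 1 and 2 hold and let $\theta_{\sf TX}=\theta_0$. If $d_{k^\star}(\tau^\star)>0$ for some agent $k^\star$ and some hypothesis $\tau^\star$, then $\boldsymbol\mu_{k,i}(\theta_0)\xrightarrow{\text{a.s.}}1$ exponentially fast for every $k$.*

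*Proof:* See Appendix C. ∎

### B. Truth Learning/Mislearning when $\theta_{\sf TX}\ne\theta_0$

**Theorem 3 (Regimes without Self-Awareness).** *Under Assumptions 1 and 2, the following hold for every $k$.*

1. *If $d_{\sf ave}(\theta_{\sf TX})>d_{\sf ave}(\bar\theta_{\sf TX})$, then $\boldsymbol\mu_{k,i}(\theta_{\sf TX})\xrightarrow{\text{a.s.}}0$ and $\boldsymbol\mu_{k,i}(\tau)\xrightarrow{\text{a.s.}}\frac1{H-1}$ for all $\tau\ne\theta_{\sf TX}$.*
2. *If $d_{\sf ave}(\theta_{\sf TX})<d_{\sf ave}(\bar\theta_{\sf TX})$, then $\boldsymbol\mu_{k,i}(\theta_{\sf TX})\xrightarrow{\text{a.s.}}1$.*

*Proof:* See Appendix B. ∎

The second part of the last theorem uses one more condition, which is Assumption 6 of [1].

**Assumption 3 (Bounded Likelihoods).** There is a finite $B$ such that $\big|\log\frac{L_k(\xi|\tau)}{L_k(\xi|\tau')}\big|\le B$ for all $k$, all $\xi$ and all $\tau,\tau'\ne\theta_{\sf TX}$. $\square$

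**Theorem 4 (Regimes with Self-Awareness).** *Under Assumptions 1 and 2, the following hold for every $k$.*

1. *If $d_{\sf ave}(\theta_{\sf TX})>\frac1{H-1}\sum_\tau d_{\sf ave}(\tau)$, then $\boldsymbol\mu_{k,i}(\theta_{\sf TX})\xrightarrow{\text{a.s.}}0$.*
2. *If Assumption 3 holds and $d_{\sf ave}(\theta_{\sf TX})<d_{\sf ave}(\bar\theta_{\sf TX})-B\sum_\ell v_\ell a_{\ell\ell}$, then $\boldsymbol\mu_{k,i}(\theta_{\sf TX})\xrightarrow{\text{a.s.}}1$.*

*Proof:* See Appendix D. ∎

### C. Comparative Discussion on the Assumptions

Theorems 1 and 3 and the first part of Theorem 4 are the statements of [1]. The other two statements imply their counterparts.

For Theorem 2, [1, Assumption 5] requires an agent that distinguishes at least one hypothesis from $\theta_0$. It further requires that agent's true likelihood to be separated from every convex combination of its distinguishable likelihoods. We use only the first requirement, which is also necessary. Indeed, if all $d_k(\tau)$ vanish, then all $\boldsymbol\lambda_{k,i}=0$ almost surely, and (6), (7) and (9) keep $\boldsymbol x_{k,i}$ bounded.

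For the second part of Theorem 4, [1] requires

$$
d_{\sf ave}(\theta_{\sf TX})<d_{\sf ave}(\bar\theta_{\sf TX})-\sum_{\ell=1}^Ka_{\ell\ell}\big(d_\ell(\bar\theta_{\sf TX})+v_\ell B\big).
$$

This implies our condition because $d_\ell(\bar\theta_{\sf TX})\ge0$. For agents with identical likelihoods, a condition equivalent to ours was announced without proof in [2, Lemma 3].

## V. Concluding Remarks

The four theorems of [1] are all statements about the sign of the number $\gamma$ in (11). That sign also decides the outcome in the gray area between the two conditions of Theorem 4, which [1] left open. The contribution of agent $k$ to $\gamma$ depends only on its likelihoods, its self-weight and its Perron entry, although the expectation need not have a closed form. We do not treat the boundary case $\gamma=0$, which [1] also excludes for the approach without self-awareness.

## Appendix A: Proof of Proposition 1

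We use the ergodic theorem in the following form [13, Secs. 24 and 36]. If the $\boldsymbol\xi_i$ are i.i.d., $g$ is a fixed measurable function, and $\boldsymbol g_i=g(\boldsymbol\xi_i,\boldsymbol\xi_{i-1},\dots)$ is integrable, then

$$
\frac1i\sum_{j=1}^i\boldsymbol g_j\xrightarrow{\text{a.s.}}\mathbb E\boldsymbol g_0,
\qquad\text{and hence}\qquad
\frac1i\max_{1\le j\le i}|\boldsymbol g_j|\xrightarrow{\text{a.s.}}0. \tag{12}
$$

The second limit holds because the first forces $\boldsymbol g_i/i\to0$.

*1) An explicit solution.* Define scalars by $\boldsymbol u_{k,0}=0$ and

$$
\boldsymbol u_{k,i}=\sum_{\ell=1}^Ka_{\ell k}\boldsymbol u_{\ell,i-1}+\boldsymbol w_{k,i},\qquad
\boldsymbol w_{k,i}\triangleq\sum_{\ell=1}^Kb_{\ell k}f(\boldsymbol z_{\ell,i}). \tag{13}
$$

We claim that

$$
\boldsymbol x^\circ_{k,i}\triangleq s_k\boldsymbol z_{k,i}+\boldsymbol u_{k,i}
$$

solves (9). By (10), $\boldsymbol x^\circ_{k,i-1}+\boldsymbol\lambda_{k,i}=\boldsymbol z_{k,i}+\boldsymbol u_{k,i-1}$. Since $f$ commutes with scalar shifts, the right-hand side of (9) evaluated at $\boldsymbol x^\circ$ is

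$$
s_k(\boldsymbol z_{k,i}+\boldsymbol u_{k,i-1})+\sum_{\ell=1}^Kb_{\ell k}\big(f(\boldsymbol z_{\ell,i})+\boldsymbol u_{\ell,i-1}\big)=s_k\boldsymbol z_{k,i}+\boldsymbol u_{k,i},
$$

as claimed.

*2) Comparison with the actual beliefs.* Subtract the recursions (9) for $\boldsymbol x$ and $\boldsymbol x^\circ$. The weights are nonnegative and sum to one, so (7) shows that $\max_k\|\boldsymbol x_{k,i}-\boldsymbol x^\circ_{k,i}\|$ is nonincreasing in $i$. It is almost surely finite at $i=0$, by Assumption 2. Also, $\boldsymbol z_{k,i}/i\to0$ almost surely by (12). To prove (11), it therefore suffices to show that $\boldsymbol u_{k,i}/i\to\gamma$ almost surely.

*3) The linear recursion.* Iterating (13) gives $\boldsymbol u_{k,i}=\sum_{j=1}^i\sum_\ell[A^{i-j}]_{\ell k}\boldsymbol w_{\ell,j}$. By (2),

$$
\Big|\boldsymbol u_{k,i}-\sum_{j=1}^i\sum_{\ell=1}^Kv_\ell\boldsymbol w_{\ell,j}\Big|\le C\max_\ell\max_{1\le j\le i}|\boldsymbol w_{\ell,j}|.
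$$

Dividing by $i$ and applying (12) to each sequence $\boldsymbol w_{\ell,j}$, we obtain

$$
\frac{\boldsymbol u_{k,i}}i\xrightarrow{\text{a.s.}}\sum_{\ell=1}^Kv_\ell\,\mathbb E\boldsymbol w_{\ell,0}=\gamma,
$$

where the equality uses the second identity in (6). This proves (11). The last assertion follows from $\boldsymbol\mu_{k,i}(\theta_{\sf TX})=\big(1+\sum_\tau e^{\boldsymbol x_{k,i}(\tau)}\big)^{-1}$. ∎

## Appendix B: Proof of Theorems 1 and 3

Here $s_k=0$, so $\boldsymbol z_{k,0}=\boldsymbol\lambda_{k,0}$, and (8) gives

$$
\gamma=d_{\sf ave}(\theta_{\sf TX})-d_{\sf ave}(\bar\theta_{\sf TX}).
$$

This is negative in Theorem 1, where $d_{\sf ave}(\theta_{\sf TX})=0$, and in part 2 of Theorem 3. It is positive in part 1 of Theorem 3. Proposition 1 gives the limits of $\boldsymbol\mu_{k,i}(\theta_{\sf TX})$.

Finally, for $i\ge1$ the right-hand side of (9) does not depend on $\tau$. The non-transmitted beliefs are therefore equal, and in part 1 of Theorem 3 each tends to $1/(H-1)$. ∎

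## Appendix C: Proof of Theorem 2

We show that $\gamma<0$. Since $\theta_{\sf TX}=\theta_0$, the likelihood ratio $e^{\boldsymbol\lambda_{k,0}(\tau)}$ has mean at most one. For $r>0$ and $0\le t\le1$ we have $r^t\le1+t(r-1)$, with strict inequality if $0<t<1$ and $r\ne1$. This gives the familiar bound on the Chernoff coefficient [14],

$$
m_{k,\tau}(t)\triangleq\mathbb Ee^{t\boldsymbol\lambda_{k,0}(\tau)}\le1,\qquad 0\le t\le 1, \tag{14}
$$

which is strict if $0<t<1$ and $d_k(\tau)>0$. By Fatou's lemma, independence over time and (14),

$$
\mathbb Ee^{\boldsymbol z_{k,0}(\tau)}\le\prod_{j=0}^\infty m_{k,\tau}(s_k^j)\le m_{k,\tau}(s_k).
$$

Jensen's inequality now yields

$$
\mathbb Ef(\boldsymbol z_{k,0})\le\log\Big(\frac1{H-1}\sum_\tau m_{k,\tau}(s_k)\Big)\le0.
$$

The last inequality is strict for $k=k^\star$, because $0<s_{k^\star}<1$ and $d_{k^\star}(\tau^\star)>0$. Thus $\gamma<0$, and Proposition 1 applies. ∎

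## Appendix D: Proof of Theorem 4

*1)* By Jensen's inequality, $f(x)\ge\frac1{H-1}\sum_\tau x(\tau)$. By (10), $(1-s_k)\mathbb E\boldsymbol z_{k,0}=\mathbb E\boldsymbol\lambda_{k,0}$. Hence (8) gives

$$
\gamma\ge d_{\sf ave}(\theta_{\sf TX})-\frac1{H-1}\sum_\tau d_{\sf ave}(\tau)>0.
$$

*2)* Under Assumption 3, the entries of $\boldsymbol\lambda_{k,i}$ differ by at most $B$. Since $f(x)\ge\min_\tau x(\tau)$, we have $\boldsymbol\lambda_{k,i}\le f(\boldsymbol\lambda_{k,i})+B$. Using this scalar bound on the terms $j\ge1$ of (10) gives

$$
f(\boldsymbol z_{k,0})\le f(\boldsymbol\lambda_{k,0})+\sum_{j=1}^\infty s_k^j\big(f(\boldsymbol\lambda_{k,-j})+B\big).
$$

Taking expectations, $(1-s_k)\mathbb Ef(\boldsymbol z_{k,0})\le\mathbb Ef(\boldsymbol\lambda_{k,0})+s_kB$. Hence (8) gives

$$
\gamma\le d_{\sf ave}(\theta_{\sf TX})-d_{\sf ave}(\bar\theta_{\sf TX})+B\sum_{\ell=1}^Kv_\ell a_{\ell\ell}<0.
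$$

In both cases, Proposition 1 completes the proof. ∎
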